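\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\uq}{\underline q}

\begin{document}

\title{\bf Breakdown of the Finite Difference Scheme for 1-D Parabolic Optimal Transport: A Sharp Log-H\"older Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The explicit scheme of Brauer, Krawick and Santana for the 1-D parabolic optimal transport problem can be continued only while its second differences are positive. We construct a continuous positive target density for which, with an analytic source density and quadratic initial data, the scheme with mesh size $h$ and time step $\lambda h^2$ breaks down for every $\lambda>0$ on every sufficiently fine grid. We also find the exact threshold. Let $\omega$ be a concave modulus of continuity, and let the source density be positive and H\"older continuous. Every target whose logarithm has modulus $\omega$ admits some fixed mesh ratio on fine grids, for all such sources and all uniformly convex $C^2$ initial data, if and only if $\omega(r)\log(1/r)$ stays bounded as $r\to0$. For densities that are only bounded above and below, a time step smaller than $h^2$ by a power of $h$ is sufficient to preserve positivity, and is in general necessary.
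\end{abstract}

\section{Introduction}

\subsection{The Optimal Transport Problem}

Let $f$ and $g$ be probability densities on $[0,1]$, defined at every point and bounded above and below by positive constants. Other intervals reduce to this one by an affine change of variables. The optimal map from $f$ to $g$ for the quadratic cost is the derivative of a convex function \cite{Brenier}. For smooth data, that function can be found as the long-time limit of the solution of
\begin{equation}\label{POT}\tag{Parabolic O-T}
\begin{cases}
v_t=\log v_{xx}+\log g(v_x)-\log f(x),\\
v_x(t,0)=0,\quad v_x(t,1)=1,\quad v(0,\cdot)=u_0,
\end{cases}
\end{equation}
and the convergence is exponential \cite{Kitagawa,AK}. Throughout, we assume that $u_0\in C^2[0,1]$, $u_0'(0)=0$, $u_0'(1)=1$ and $u_0''\ge c_0>0$. Note that $c_0\le1$. We write
$$\kappa=\frac{\sup f}{\inf f}\cdot\frac{\sup g}{\inf g}.$$
For smooth data the maximum principle gives $v_{xx}\ge c_0/\kappa$ \cite[Appendix A.1]{BKS}. No derivative of $f$ or $g$ enters this bound.

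Brauer, Krawick and Santana \cite{BKS} discretized \eqref{POT} by an explicit centered scheme. Both of their theorems assume that the discrete second derivative stays positive, and they leave the proof of this as an open problem. Their experiments suggest that the scheme tolerates even discontinuous densities. The purpose of this paper is to find how far the positivity assumption can be removed.

We know of no earlier proof or counterexample for this scheme. In related settings, Deb and Liang \cite{DL} study forward Euler steps for \eqref{POT} without spatial discretization, and Ganedi and Kouhkouh \cite{GK} study a dual ascent method in which convexity is restored after each step. Xu and Li \cite{XL} show that forward Euler steps for Wasserstein gradient flows can destroy regularity.

\subsection{Discretization of the Problem}

Let $J\in\mathbb N$, $h=1/J$ and $x_j=jh$. For a grid function $U$ put
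$$\nabla^n_jU=\frac{U^n_{j+1}-U^n_{j-1}}{2h},\qquad \Delta^n_jU=\frac{U^n_{j+1}-2U^n_j+U^n_{j-1}}{h^2}.$$
The scheme of \cite{BKS} is
\begin{equation}\label{FD}\tag{F-D}
\begin{cases}
U^{n+1}_j=U^n_j+\Delta t_n\,W^n_j,\qquad j=0,\dots,J,\\
W^n_j=\log\Delta^n_jU+\log g(\nabla^n_jU)-\log f(x_j),\\
U^n_{-1}=U^n_1,\quad U^n_{J+1}=U^n_{J-1}+2h,\quad U^0_j=u_0(x_j).
\end{cases}
\end{equation}

\begin{definition}
The scheme \emph{breaks down} at step $n$ if $\Delta^n_jU\le0$ for some $j$. A \emph{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. We let $\mathcal G_\omega$ be the set of densities $g$ with $|\log g(y)-\log g(y')|\le\omega(|y-y'|)$ for $y\ne y'$.
\end{definition}

Until breakdown, $\nabla^n_jU$ increases from $0$ to $1$ in $j$, so the next step is defined. We allow $\omega(0+)>0$, in order to include discontinuous densities.

The difficulty comes from sampling $g$ at the moving points $\nabla^n_jU$. When $g$ is rough, the samples act as a time-dependent forcing of size about $\omega(h)$. Such a forcing can lower $\log\Delta^n_jU$ by about $\omega(h)$ on each of about $\log(1/h)$ spatial scales. Similar logarithmic factors are familiar in maximum norm estimates for second differences of linear schemes \cite{Beale,Pruitt}. Our example and threshold are analogues of du Bois-Reymond's example and the Dini--Lipschitz test for Fourier series \cite{Zygmund}.

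\subsection{Structure of the Paper}

In Section \ref{sec:lower} we construct, for each modulus $\omega\le1$, a density in $\mathcal G_\omega$ for which every constant step $\Delta t\ge h^{2+c_*\omega(h^3)}$ fails on the fine grids with $\omega(h^3)\log(1/h)\ge1$. In Section \ref{sec:upper} we show that steps up to $c\,h^{2+50\omega(h)}$ never fail on fine grids, provided that $\omega(0+)=0$ and $f$ is H\"older continuous. Section \ref{sec:threshold} deduces the threshold and gives examples. Two derivative calculations are placed in the appendix.

\section{Breakdown of the Finite Difference Scheme}\label{sec:lower}

In this section we fix
$$f(x)=\frac{e^{1-x}}{e-1},\qquad u_0(x)=\frac{x^2}{2},$$
and prove our main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_*>0$ and $J_*$ with the following property. For every modulus $\omega\le1$ there is a density $g\in\mathcal G_\omega$, of class $C^\infty$ on $(0,1]$, such that for every $J\ge J_*$ with $\omega(h^3)\log(1/h)\ge1$ and every constant time step
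$$\Delta t\ge h^{2+c_*\omega(h^3)},$$
the scheme \eqref{FD} breaks down within $J^{1/20}$ steps.
\end{theorem}

We first build an approximate solution that loses convexity. We then choose $g$ so that copies of it become exact solutions, for all grids and time steps at once.

\subsection{Calculation of an Approximate Solution}

For a sequence $V_m$, let $\nabla V_m$ and $\Delta V_m$ be the centered differences with mesh size one.

\begin{lemma}\label{lem:pseudo}
There are absolute constants $C_1\ge1$ and $\gamma_0\in(0,1/2)$ such that the following holds. Let $0<\gamma\le\gamma_0$, $\lambda>0$ and $b=\min\{\lambda,1\}$. Then there are an integer $2\le N\le C_1\gamma^{-2}b^{-3/\gamma}$ and numbers $V^n_m=V^n_{-m}$, defined for $0\le n\le N$ and $|m|\le N+2-n$, such that:
\begin{enumerate}
\item[(i)] $V^0_m=V^1_m=m^2/2$;
\item[(ii)] for $n<N$ and $|m|\le N+1-n$,
$$\gamma b\le\Delta V^n_m\le2,\qquad \left|\frac{V^{n+1}_m-V^n_m}{\lambda}-\log\Delta V^n_m\right|\le C_1\gamma;$$
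\item[(iii)] $\Delta V^N_m\le0$ for $m=0$ or $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first lower the second difference near $m=0$ to $b$. If $\lambda\ge1$, it suffices to take $N_1=1$ and $V^0_m=V^1_m=m^2/2$.

Suppose that $\lambda<1$. Let $\phi$ be the convolution of
$$u\mapsto\max\{\log\lambda,\ \min\{0,\gamma(u+1)\}\}$$
with a fixed nonnegative mollifier supported in $[-1,1]$. Put $R=e^2\gamma^{-1}\lambda^{-1/\gamma}$, and for $x\in\mathbb R$ and $s\ge0$ define
\begin{equation}\label{Phi}
a=R\Big(\frac{s}{R^2}\Big)^{\frac1{2+\gamma}},\quad \rho=(x^4+a^4)^{1/4},\quad w=\phi\Big(\log\frac\rho R\Big),\quad \Phi=\frac{x^2}{2}e^w-sw.
\end{equation}
Then $\log\lambda\le w\le0$, with $w=0$ for $\rho\ge R$ and $w=\log\lambda$ for $\rho\le1/\gamma$. In Appendix \ref{app:Phi} we check that
\begin{equation}\label{Phibounds}
\Phi_{xx}=e^w(1+O(\gamma)),\qquad -\Phi_s=w+O(\gamma),\qquad |w_x|+\lambda|w_s|=O(\gamma),
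\end{equation}
with absolute constants.

Set $N_1=\lceil R^2/\lambda\rceil+1$ and $V^n_m=\Phi(m,(N_1-n)\lambda)$ for $n\le N_1$. Property (i) holds because $w=0$ when $s\ge R^2$. The two difference quotients in (ii) are averages of $\Phi_{xx}$ over $[m-1,m+1]$ and of $-\Phi_s$ over one time step. Hence \eqref{Phibounds} gives (ii) for $n<N_1$. In both cases we now have $V^{N_1}_m=bm^2/2$ for $|m|\le1/\gamma$.

We continue with an oscillation. Let $\beta_0=\xi_0=0$ and
$$V^{N_1+i}_m=b\Big(\frac{m^2}2-\frac{(-1)^m\beta_i}{4}\Big)+\xi_i,\qquad\text{so that}\qquad \Delta V^{N_1+i}_m=b\,(1+(-1)^m\beta_i).$$
The residual in (ii) vanishes if
$$\xi_{i+1}=\xi_i+\lambda\log\Big(b\sqrt{1-\beta_i^2}\Big),\qquad \beta_{i+1}=\beta_i-\frac{4\lambda}{b}\operatorname{artanh}\beta_i.$$
Changing $\beta_{i+1}$ by at most $\gamma$ creates a residual of at most $\gamma/4$. We use this freedom twice. First we set $\beta_1=\gamma$, after which the recursion gives $|\beta_{i+1}|\ge3|\beta_i|$. Then, at the first index $N_2$ with $|\beta_{N_2}|>1-\gamma$, we increase $|\beta_{N_2}|$ to $1$ if it is smaller, and stop.

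Since $N_2\le2+\log_3(1/\gamma)$, we have $N_2+2\le1/\gamma$ when $\gamma_0$ is small. So the two stages agree on the required range of $m$, and $N=N_1+N_2$ has all the stated properties.
\end{proof}

\subsection{Construction of the Target Density}

We treat all grids with $M\le J<2M$ together, where $M=2^k$. Put
$$c_1=\min\{\gamma_0,1/(8C_1)\},\qquad \gamma=c_1\omega(M^{-3}),\qquad P=M^{1/20}.$$

\begin{lemma}\label{lem:realize}
Suppose that $k$ exceeds an absolute constant and that $\omega(M^{-3})\ge1/\log(2M)$. Then there is a smooth function $\ell_k$, compactly supported in $(\frac1{k+1},\frac1k)$, with
$$|\ell_k|\le2C_1\gamma,\qquad |\ell_k'|=O(M^{5/2}),$$
and with the following property. If $\log g-\ell_k$ is constant on $(\frac1{k+1},\frac1k)$, $M\le J<2M$, and $\Delta t=\lambda h^2$ with $\lambda\ge M^{-\gamma/100}$, then \eqref{FD} breaks down within $P$ steps.
\end{lemma}

\begin{proof}
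All inequalities below are for large $k$. Note that $1/\gamma=O(\log M)$.

\emph{Step 1: the values to be prescribed.} Cover $[M^{-\gamma/100},1/\gamma]$ by at most $P^2-1$ intervals $\Lambda=[\lambda_0,(1+1/P)\lambda_0]$ whose left endpoints lie in that range. Then $\Lambda\subset[1/P,P]$. Apply Lemma \ref{lem:pseudo} to each $\lambda_0$. Its length satisfies $N\le C_1\gamma^{-2}M^{3/100}\le P/4$.

For every pair $(J,\Lambda)$ we will choose a node $x_{j_0}$ and shifts $\theta_n\in[0,P^{-3}]$, with $\theta_0=\theta_1=\theta_N=0$. Write $\widetilde V^n_m=V^n_m+\theta_nm$. For $n<N$ and $|m|\le N+1-n$ define
$$Y^n_m(\lambda)=x_{j_0}+h\nabla\widetilde V^n_m+n\lambda h^2,\qquad E^n_m(\lambda)=\frac{\widetilde V^{n+1}_m-\widetilde V^n_m}{\lambda}-\log\Delta V^n_m.$$
Suppose that we can arrange
\begin{equation}\label{prescribe}
\ell_k(Y^n_m(\lambda))=E^n_m(\lambda)\qquad\text{for all these $n,m$ and all }\lambda\in\Lambda.
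\end{equation}
Since $-\log f(x)=x+\text{const}$, induction on $n$ shows that the solution with $\Delta t=\lambda h^2$ satisfies
$$U^n_{j_0+m}=h^2\widetilde V^n_m+(x_{j_0}+n\lambda h^2)\,mh+\text{const}(n),\qquad |m|\le N+2-n,$$
unless it has already broken down elsewhere. By (iii), it breaks down by step $N$.

For $\lambda\ge1/\gamma$ we use one more node $x_{j_0}$ on each grid, and prescribe $\ell_k(x_{j_0})=\gamma$ and $\ell_k(x_{j_0\pm1})=0$. This gives $\Delta^1_{j_0}U=1-2\lambda\gamma<0$.

Call the sets $Y^n_m(\Lambda)$, together with these extra points, \emph{windows}. Each window has length at most $P^2/M^2$, and lies within $Ph$ of its node $x_{j_0}$ because $|\nabla V^n_m|\le2|m|$. For $n=0$ the window is the single point $x_{j_0+m}$, and $E^0_m=0$. For $n\ge1$, property (ii) gives $(V^{n+1}_m-V^n_m)/\lambda_0=O(\log M)$, and the shifts contribute at most $2/P$ to $E^n_m$. Therefore
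\begin{equation}\label{Ebounds}
|E^n_m|\le C_1\gamma+O(P^{-1}\log M)\le2C_1\gamma,\qquad |\partial_\lambda E^n_m|\le P^2\qquad\text{for }|\lambda/\lambda_0-1|\le2/P.
\end{equation}
In Steps 2 and 3 we place the windows at mutual distances of at least $M^{-5/2}$.

\emph{Step 2: the nodes.} Let $Q=\lceil P^5\rceil$. Consider the points $\xi$ in the middle third of $(\frac1{k+1},\frac1k)$ such that
$$\operatorname{dist}(d\xi,\mathbb Z)\ge M^{-1/2}\qquad\text{for }d=1,\dots,Q.$$
This condition removes measure at most $2QM^{-1/2}$, so these points form a set of measure at least $1/(4k^2)$. A maximal $3P^4/M$-separated subset therefore has at least $M/(24k^2P^4)\ge\lceil M/Q\rceil$ elements.

Divide the values of $J$ into $\lceil M/Q\rceil$ groups of at most $Q$ consecutive integers, and give each group its own point $\xi$ from this subset. For each $J$, choose its at most $P^2$ nodes $x_{j_0}$ at least $3Ph$ apart and within $4P^3h$ of $\xi$. All windows of a group then lie within $P^4/M$ of $\xi$. Windows from different groups are separated as required. So are windows that belong to different nodes $x_{j_0}$ of one grid.

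A window with $n\le1$, or an extra point, is either a grid point $x$ or a subset of $x+[h^2/P,Ph^2]$. Such windows are separated when they come from the same grid. Now let $x=j/J$ and $x'=j'/(J+d)$ belong to two grids of one group, both within $P^4/M$ of $\xi$. Then
$$(J+d)|x-x'|\ge\operatorname{dist}(dx,\mathbb Z)\ge M^{-1/2}-QP^4/M\ge\tfrac12M^{-1/2}.$$
Thus $|x-x'|\ge M^{-3/2}/4$, and all windows with $n\le1$ and all extra points are separated.

\emph{Step 3: the shifts.} A group has at most $P^{10}$ windows. We choose the shifts $\theta_n$ with $2\le n<N$ one at a time, for all pairs $(J,\Lambda)$. Each shift translates at most $P$ windows by $h\theta_n$. These windows are already separated from one another, since $\Delta V^n_m\ge\gamma b\ge P^{-2}$.

Keeping one of them away from one previously placed window excludes a set of values of $h\theta_n$ of measure at most $4P^2/M^2$. The total excluded measure is at most
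$$4P^{13}/M^2<P^{-3}/(2M)\le hP^{-3},$$
so a suitable $\theta_n$ exists.

\emph{Step 4: interpolation.} For $n\ge1$, the map $\lambda\mapsto Y^n_m(\lambda)$ is affine with slope at least $1/(4M^2)$. By \eqref{Ebounds}, $E^n_m$ is thus a smooth function of $Y^n_m$ on the $\frac13M^{-5/2}$-neighborhood of the window. It is bounded there by $2C_1\gamma$, and its derivative by $4P^2M^2\le M^{5/2}$. Near a one-point window we use the prescribed constant.

Multiply each of these functions by a smooth cutoff that equals $1$ on the window, is supported in this neighborhood, and has derivative $O(M^{5/2})$. The supports are disjoint. The sum $\ell_k$ takes all the prescribed values and satisfies the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ell=\sum\ell_k$, summed over those $k$ to which Lemma \ref{lem:realize} applies, and let $g=e^\ell/\int_0^1e^\ell$. This density is smooth on $(0,1]$.

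We claim that $|\ell_k(y)-\ell_k(y')|\le\frac12\omega(r)$, where $r=|y-y'|$. For $r\ge M^{-3}$ this follows from $|\ell_k|\le\frac14\omega(M^{-3})$. For $r\le M^{-3}$ it follows from the bound on $\ell_k'$, because concavity gives $\omega(r)\ge rM^3/\log(2M)$. The $\ell_k$ have disjoint supports, so at most two of them contribute to $\ell(y)-\ell(y')$. Hence $g\in\mathcal G_\omega$.

Finally, let $J$ be as in the theorem, with $M\le J<2M$. Then $\omega(M^{-3})\ge\omega(h^3)\ge1/\log(2M)$. With $c_*=c_1/200$, the inequality $h\ge M^{-2}$ gives $h^{c_*\omega(h^3)}\ge M^{-\gamma/100}$. Lemma \ref{lem:realize} now applies.
\end{proof}

\section{Positivity Analysis of the Finite Difference Scheme}\label{sec:upper}

In this section $f$, $g$ and $u_0$ are general again, and the time steps may vary. We show that Theorem \ref{thm:lower} has the right form.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
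\item[(a)] There is $c=c(\kappa,c_0)>0$ such that \eqref{FD} never breaks down if $\Delta t_n\le c\,h^{1+\kappa}$ for all $n$.
\item[(b)] Suppose that $f$ is H\"older continuous and that $g\in\mathcal G_\omega$ with $\omega(0+)=0$. There are $c,h_0>0$, depending on $f,g,u_0$ and $\omega$, such that if $h\le h_0$ and $\Delta t_n\le c\,h^{2+50\omega(h)}$ for all $n$, then
$$\Delta^n_jU\ge c\,h^{50\omega(h)}\qquad\text{for all }n\text{ and }j.$$
\end{enumerate}
\end{theorem}

Both parts use a maximum principle in three points. Two-point principles go back to Kruzhkov; see \cite{AC}. Hung, Liu and Trudinger \cite{HLT} use a three-point principle for elliptic equations with Dini continuous data. The borderline modulus $1/\log(1/r)$ is not Dini. To reach it, we work with the Legendre transform of $U$ and build $g$ into the comparison functions.

We remove the boundary by extending $f$, $g$, $u_0-x^2/2$ and $U^n_j-x_j^2/2$ as even $2$-periodic functions. Then \eqref{FD} holds for all $j\in\mathbb Z$, the moduli of continuity are preserved, and $u_0''\ge c_0$ on $\mathbb R$. Omitting the index $n$, we write
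$$q_j=\Delta^n_jU,\qquad \uq=\min_jq_j,\qquad p_{j+1/2}=\frac{U_{j+1}-U_j}{h},\qquad \lambda=\frac{\Delta t_n}{h^2}.$$
The $q_j$ have period $2J$ and mean $1$, so $\uq\le1$.

\begin{definition}
Step $n$ is \emph{safe} if $0<\lambda\le\uq/(100\kappa)$.
\end{definition}

Since $W_j-W_l\le\log(\kappa q_j/q_l)\le\kappa q_j/\uq$, a safe step satisfies
\begin{equation}\label{safe}
\lambda(W_j-W_l)\le q_j/100\quad\text{for all }j,l,\qquad\text{and hence}\qquad q^{n+1}_j\ge0.98\,q_j.
\end{equation}
A safe step thus preserves positivity. What we need is a lower bound on $\uq$ that does not deteriorate with $n$.

\subsection{Calculation for Bounded Densities}

\begin{lemma}\label{lem:primal}
Let $c_2=4^{1-\kappa}c_0/2$, and suppose that all steps before $n$ are safe. Let $i<j<l$, $a=j-i$, $b=l-j$ and $m=a+b\le4J$. Then
$$Q:=\frac{2(aU^n_l+bU^n_i-mU^n_j)}{abm\,h^2}\ge\phi(m):=c_2(mh)^{\kappa-1}.$$
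\end{lemma}

\begin{proof}
The number $Q$ is an average of $q_{i+1},\dots,q_{l-1}$. Its weights form a tent with maximum $2/m$ at $j$. This proves the claim for $n=0$. It also proves it for $m=4J$, since the weights are then at least $1/(4J)$ on a full period, which gives $Q\ge1/2$.

Assume the claim at time $n$, let step $n$ be safe, and let $m<4J$. If $\phi(m)\le\uq/2$, the claim at time $n+1$ follows from \eqref{safe}. Suppose that $\phi(m)>\uq/2$. Put $\psi(m)=m\phi(m)$ and
$$S=h^{-2}(aU_l+bU_i-mU_j)-\tfrac12ab\,\psi(m).$$
We have $S\ge0$, and this remains true if one index is moved by one, because $S=0$ when $ab=0$. So the second difference of $S$ in each index is at least $-2S$.

In the index $j$ this gives $q_j\le\phi(m)+2S/m$. In the index $l$ we use the convexity of $\psi$:
$$(b+1)\psi(m+1)-2b\psi(m)+(b-1)\psi(m-1)\ge2\big(\psi(m+1)-\psi(m)\big)\ge2\kappa\phi(m).$$
This gives $q_l\ge\kappa\phi(m)-2S/a$, and similarly $q_i\ge\kappa\phi(m)-2S/b$. Using $\log t\le t-1$, we obtain
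$$aW_l+bW_i-mW_j\ge a\log q_l+b\log q_i-m\log q_j-m\log\kappa\ge-8S/\uq.$$
Hence $S^{n+1}\ge(1-8\lambda/\uq)S\ge0$.
\end{proof}

We record a consequence. If an interval of length $r<2$ contains $\nu\ge2$ of the slopes $p_{j+1/2}$, then $\nu\le2J$. The lemma with $m=\nu$ gives
\begin{equation}\label{count}
r\ge\tfrac12c_2(\nu h)^\kappa.
\end{equation}

\subsection{An Invariant of the Legendre Transform}

From now on we assume the hypotheses of part (b). Let $\alpha\in(0,1]$ be a H\"older exponent of $f$, let $G$ be a primitive of $g$, and put $\delta=\omega(h)$ and $\varepsilon=10^{-3}$. Choose $\mu>0$, and then $r_1\in(0,1]$, so small that
\begin{equation}\label{choices}
[\log f]_\alpha(\mu\sup g)^\alpha\le\frac{\varepsilon}{10},\quad \omega(r_1)\le\varepsilon,\quad \frac{\mu\inf g}{r_1}\ge\frac3{c_0},\quad \Big(\frac{2r_1}{c_2}\Big)^{1/\kappa}<\frac{\mu\inf g}{16}.
\end{equation}
Choose $h_0$ so that $25\delta\le\varepsilon$ for $h\le h_0$. For $0<r\le r_1$ define
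$$\eta(r)=25\delta+\varepsilon(r/r_1)^{\alpha/10},\qquad K(r)=\frac{\mu}{r_1}\exp\int_r^{r_1}\frac{\eta(s)}{s}\,ds.$$
Then $\eta$ is increasing, $\eta\le2\varepsilon$, and $K$ is decreasing. With $K_0=\mu r_1^{-1}e^{10\varepsilon/\alpha}$ we have
\begin{equation}\label{K}
K(r)\inf g\ge3/c_0\ge3,\qquad rK(r)\le\mu(r/r_1)^{1/2},\qquad K(r)\le K_0r^{-25\delta}.
\end{equation}
Finally, let
$$L_j(y)=x_jy-U_j,\qquad D(y,z)=\int_z^y(y-t)g(t)\,dt\ge0.$$
The Legendre transform of $U$ is $\max_jL_j$.

\begin{definition}
A \emph{defect} of $U$ consists of indices $i<j<l$ and points $y_-<z<y_+$, with $r=y_+-y_-\le r_1$, such that
$$(L_i-L_j)(y_-)\ge K(r)D(y_-,z)\qquad\text{and}\qquad(L_l-L_j)(y_+)\ge K(r)D(y_+,z).$$
\end{definition}

\begin{lemma}\label{lem:defect}
Suppose that all steps before $n$ are safe.
\begin{enumerate}
\item[(i)] $U^0$ has no defect.
\item[(ii)] Every defect of $U^n$ has $r<r_1/2$.
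\item[(iii)] If $U^n$ has no defect, then $\uq\ge c_3h^{50\delta}$, where $c_3=\min\{r_1/2,(K_0\sup g)^{-2}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry we may assume $z\le u_0'(x_j)$. Then $u_0''\ge c_0$ and \eqref{K} give
$$(L_l-L_j)(y_+)\le\frac{(y_+-z)^2}{2c_0}<K(r)D(y_+,z).$$

(ii) In a defect, both of the sums
$$(L_l-L_j)(y_+)=h\sum_{m=j}^{l-1}(y_+-p_{m+1/2}),\qquad (L_i-L_j)(y_-)=h\sum_{m=i}^{j-1}(p_{m+1/2}-y_-)$$
are positive. Thus both slopes $p_{j\pm1/2}$ lie in $[y_-,y_+]$, and every positive term comes from a slope in this interval. By \eqref{count}, each sum is at most $r(2r/c_2)^{1/\kappa}$. If $r\ge r_1/2$, one of the numbers $K(r)D(y_\pm,z)$ is at least $r\mu\inf g/16$. This contradicts \eqref{choices}.

(iii) If $2hq_j>r_1$ there is nothing to prove. Otherwise take the indices $j-1,j,j+1$ and the points $z=\nabla^n_jU$ and $y_\pm=z\pm hq_j$. Both left sides in the definition of a defect equal $h^2q_j/2$. Since there is no defect, $q_jK(2hq_j)\sup g>1$. By \eqref{K}, $q_j^{1-25\delta}>h^{25\delta}/(K_0\sup g)$, and the claim follows.
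\end{proof}

\subsection{Calculation at the Outer Points}

The next lemma provides a gain of $\eta/5$, which will absorb the sampling errors.

\begin{lemma}\label{lem:outer}
Suppose that $\uq>0$ and that $U$ has no defect. Let $i<j<l$ and $y_-<z_*<y_+$, with $r=y_+-y_-<r_1/2$, and write $K=K(r)$ and $\eta=\eta(r)$. Assume that
$$2h\le K\big(G(y_+)-G(y_-)\big),\qquad (L_i-L_j)(y_-)=KD(y_-,z_*).$$
Let $\sigma=KD(y_+,z_*)-(L_l-L_j)(y_+)$. Then
$$\log q_l+\log g(\nabla_lU)\ge-\log K+\frac\eta5-3\delta-\frac{3\sigma}{h^2\uq}.$$
\end{lemma}

\begin{proof}
Note that $\sigma>0$, since there is no defect. If $q_l>1$, the claim follows from $K\inf g\ge3$. So assume $q_l\le1$.

Translate the variable $y$ so that $y_-=0$ and $y_+=r$, and let $d=(L_i-L_j)(0)>0$. For $0<y\le r_1$ define $\zeta(y)>0$ by
$$K(y)D(0,\zeta(y))=d.$$
The function $K(y)D(0,y)$ increases from $0$, since its logarithmic derivative is at least $(2e^{-\varepsilon}-2\varepsilon)/y$. Also $\zeta(r)=z_*<r$. Hence there is $y_*\in(0,r)$ such that $\zeta(y)<y$ exactly when $y>y_*$. Set
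\begin{equation}\label{B}
B(y)=K(y)D(y,\zeta(y))\quad\text{for }y_*<y\le r_1,\qquad B(y)=0\quad\text{for }y\le y_*.
\end{equation}
We claim that
\begin{equation}\label{below}
L_m-L_j\le B\quad\text{on }(-\infty,r_1]\qquad\text{for all }m\ge j.
\end{equation}
For $y>y_*$ this holds because $U$ has no defect. It extends to $y\le y_*$ because $L_m-L_j$ is continuous and nondecreasing.

In Appendix \ref{app:B} we show that $B$ is $C^1$ and piecewise $C^2$, with
\begin{equation}\label{Bpp}
B''(y)\le K(y)\,g(y)\,e^{-0.99\eta(y)}\qquad\text{for }y_*<y\le r_1.
\end{equation}
Let $\beta=Kg(r)e^{\delta-\eta/5}$ and $s=h/\beta$. By \eqref{K}, $s\le h$. The hypothesis gives $2h\le Kg(r)e^\varepsilon r$, so also $s\le0.51r$. For $|y-r|\le s$ we therefore have
$$g(y)\le e^\delta g(r),\qquad K(y)\le e^{0.72\eta}K,\qquad \eta(y)\ge0.93\eta.$$
Thus $B''\le\beta$ almost everywhere on $[r-s,r+s]$.

Apply \eqref{below} to $m=l\pm1$ at the points $r\pm s$. Since $(L_l-L_j)(r)=B(r)-\sigma$, adding the two inequalities gives
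$$2hs-h^2q_l\le\beta s^2+2\sigma.$$
Hence $q_l\ge1/\beta-2\sigma/h^2$, and so $\log q_l\ge-\log\beta-2\sigma/(h^2\uq)$.

Applying \eqref{below} to $m=l\pm1$ at $r$ itself shows that $y_+$ is within $\sigma/h$ of $[p_{l-1/2},p_{l+1/2}]$. Thus $|\nabla_lU-y_+|\le h/2+\sigma/h$. As $\omega(th)\le(1+t)\delta$, we get
$$\log g(\nabla_lU)\ge\log g(y_+)-\delta\,(3/2+\sigma/h^2).$$
Adding this to the bound for $\log q_l$ proves the lemma.
\end{proof}

Reflection of $x$ and $y$ gives the corresponding statement at the index $i$.

\subsection{Calculation for One Time Step}

\begin{lemma}\label{lem:step}
If steps $0,\dots,n$ are safe and $U^n$ has no defect, then $U^{n+1}$ has no defect.
\end{lemma}

\begin{proof}
Suppose that $i<j<l$ and $y_-<z'<y_+$ form a defect of $U^{n+1}$. Keeping $i,j,l,z'$ fixed, move $y_\pm$ outward so that $r$ is as large as possible among defects. By Lemma \ref{lem:defect}, $r<r_1/2$. Write $K=K(r)$ and $\eta=\eta(r)$. Then
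\begin{equation}\label{maximal}
x_l-x_j\le K\big(G(y_+)-G(z')\big),\qquad x_j-x_i\le K\big(G(z')-G(y_-)\big).
\end{equation}
Indeed, if one of these failed, we could move that endpoint further, because $K(\cdot)$ is decreasing. Below, quantities without a time index refer to time $n$.

\emph{Step 1: a comparison function.} Define $\Pi$ on $[y_-,y_+]$ by
$$\Pi''=Kg,\qquad \Pi(y_-)=L_i(y_-),\qquad \Pi(y_+)=L_l(y_+),$$
and let $\Pi^*(x)=\max_{y\in[y_-,y_+]}(xy-\Pi(y))$. We claim that
\begin{equation}\label{Pistar}
\Pi^*(x_m)\ge U_m\qquad\text{for }i\le m\le l.
\end{equation}
This is clear for $m=i$ and $m=l$. If it failed for another $m$, then $\Pi>L_m$ on $[y_-,y_+]$. A minimum point $t$ of $\Pi-L_m$ would satisfy $(\Pi-L_m)(y_\pm)>KD(y_\pm,t)$. After moving $t$ slightly into the open interval if necessary, we would have a defect of $U^n$.

Let $S=\Pi^*(x_j)-U_j\ge0$, let $z$ be the maximizer in $\Pi^*(x_j)$, and let $\theta=(z-y_-)/r$. Form $\Pi^{n+1}$ from $U^{n+1}$ in the same way as $\Pi$. The function $\Pi^{n+1}-L^{n+1}_j-KD(\cdot,z')$ is affine and is nonnegative at both endpoints. Hence $\Pi^{n+1}(z)\ge L^{n+1}_j(z)$. Together with \eqref{safe}, this says that
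\begin{equation}\label{S}
S\le\Delta t_n\big(W_j-\theta W_l-(1-\theta)W_i\big)\le h^2q_j/100.
\end{equation}

\emph{Step 2: the middle point.} The derivative of $\Pi^*$ equals $z$ at $x_j$, and has Lipschitz constant at most $1/(K\inf g)\le1/3$. So on $[x_{j-1},x_{j+1}]$ it stays within $h$ of $z$, and there
$$(\Pi^*)''\le\tau:=\frac{e^\delta}{Kg(z)}\le\frac12.$$
By \eqref{Pistar},
$$U_{j\pm1}-U_j\le\pm hz+\tfrac12\tau h^2+S.$$
Adding these gives $q_j\le\tau+2S/h^2$, so $q_j\le2\tau\le1$ by \eqref{S}. The same two inequalities then give $|\nabla_jU-z|\le h$. Since $\tau\ge\uq/2$, we conclude that
\begin{equation}\label{middle}
\log q_j+\log g(\nabla_jU)\le-\log K+2\delta+\frac{4S}{h^2\uq}.
\end{equation}

\emph{Step 3: the outer points.} Let $d_\pm=(\Pi-L_j)(y_\pm)$. By \eqref{maximal}, $|y_\pm-z'|\ge he^{-\varepsilon}/(Kg(z))$, so $KD(y_\pm,z')\ge h^2\tau/3$. The defect inequalities and \eqref{safe} give
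$$d_\pm\ge KD(y_\pm,z')-h^2q_j/100>0.$$
As $(\Pi-L_j)(z)=-S\le0$, the point $z$ is interior. Therefore $d_\pm=KD(y_\pm,z)-S$.

Choose $z_*\in(y_-,z]$ with $KD(y_-,z_*)=d_-$. By \eqref{maximal}, Lemma \ref{lem:outer} applies. Its quantity $\sigma$ can be compared with $S$, because
\begin{align*}
S&=K\int_{z_*}^z(t-y_-)g(t)\,dt\ge\tfrac12Ke^{-\varepsilon}g(z)\,\theta r\,(z-z_*),\\
\sigma-S&=K\int_{z_*}^z(y_+-t)g(t)\,dt\le Ke^{\varepsilon}g(z)\,r\,(z-z_*).
\end{align*}
Thus $\theta\sigma\le4S$. In the same way, the quantity $\sigma'$ in the reflected lemma satisfies $(1-\theta)\sigma'\le4S$. Combining both outer estimates with \eqref{middle}, we obtain
$$W_j-\theta W_l-(1-\theta)W_i\le5\delta-\frac\eta5+[\log f]_\alpha(x_l-x_i)^\alpha+\frac{28S}{h^2\uq}.$$

By \eqref{maximal}, $x_l-x_i\le Kr\sup g$. So by \eqref{choices} and \eqref{K}, the term involving $f$ is at most $\frac\varepsilon{10}(r/r_1)^{\alpha/10}$. The first three terms on the right therefore have a strictly negative sum. Now \eqref{S} gives $S<28\lambda S/\uq\le0.28\,S$, which is impossible.
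\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For (a), take $c=c_2/(100\kappa)$. If all steps before $n$ are safe, Lemma \ref{lem:primal} with $m=2$ gives $\uq\ge c_2h^{\kappa-1}$, so step $n$ is safe too.

For (b), take $c=c_3/(100\kappa)$. By induction, using Lemmas \ref{lem:defect} and \ref{lem:step}, no $U^n$ has a defect, $\uq\ge c_3h^{50\delta}$ at every time, and every step is safe.
\end{proof}

\section{The Threshold and Examples}\label{sec:threshold}

Combining the two theorems gives an exact criterion.

\begin{corollary}\label{cor}
For a modulus $\omega$ with $\omega(0+)=0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\limsup_{r\to0}\omega(r)\log(1/r)<\infty$.
\item[(ii)] For every H\"older continuous $f$, every $g\in\mathcal G_\omega$ and every $u_0$, there is $\lambda>0$ such that, on all sufficiently fine grids, \eqref{FD} with $\Delta t=\lambda h^2$ never breaks down.
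\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, then $h^{50\omega(h)}$ is bounded away from zero, and Theorem \ref{thm:upper}(b) gives (ii).

Suppose that (i) fails. We may replace $\omega$ by $\min\{\omega,1\}$. Choose $r_m\to0$ with $\omega(r_m)\log(1/r_m)\to\infty$, and let $J_m=\lfloor r_m^{-1/3}\rfloor$. Along these grids $\omega(h^3)\log(1/h)\to\infty$, so $h^{c_*\omega(h^3)}\to0$. For the data of Theorem \ref{thm:lower}, every fixed $\lambda$ therefore fails on all but finitely many of them.
\end{proof}

\begin{example}\label{ex:log}
Let $\omega\le1$ be a modulus with $\omega(r)=(\log\frac1r)^{-a}$ near zero, where $0<a<1$. The density of Theorem \ref{thm:lower} is then continuous on $[0,1]$, and for \emph{every} $\lambda>0$ the scheme with $\Delta t=\lambda h^2$ breaks down on \emph{every} sufficiently fine grid. More precisely, on fine grids all constant steps above $h^2\exp(-c\log^{1-a}\frac1h)$ fail, while all steps below $h^2\exp(-C\log^{1-a}\frac1h)$ preserve positivity, for some constants $c,C>0$.
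\end{example}

\begin{example}
In Example \ref{ex:log}, keep only the term $\ell_k$ in $\log g$. This gives densities $g_k\in C^\infty[0,1]$ that converge uniformly to $1$. Any fixed $\lambda$ fails for $g_k$ on the grid $J=2^k$ once $k$ is large. So, even for smooth data, no mesh ratio depending only on $\kappa$ and $c_0$ works on all grids. In contrast, the bound $v_{xx}\ge c_0/\kappa$ depends on nothing else.
\end{example}

\begin{example}
The largest time step allowed in \cite[Theorem 2.1]{BKS} is
$$\Delta t_n=\tfrac12h^2\min\{\delta_1/2,\ \min_j\Delta^n_jU\},$$
where $\delta_1$ is a lower bound for $v_{xx}$. The experiments there indicate that $\Delta^n_jU\ge\delta_1/2$ persists. For the density of Example \ref{ex:log} and any $\delta_1>0$, this inequality fails on every sufficiently fine grid, because the step equals $\delta_1h^2/4$ for as long as it holds. This does not contradict \cite{BKS}, whose further restrictions involve derivatives of $g$.
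\end{example}

\begin{example}
Let $\omega$ be a constant $\omega_0\in(0,1]$. Theorem \ref{thm:lower} gives a density with $\sup g/\inf g\le e^{\omega_0}$, smooth except at one endpoint, for which all constant steps $\Delta t\ge h^{2+c_*\omega_0}$ fail on all fine grids. So the loss of a power of $h$ in Theorem \ref{thm:upper}(a) cannot be avoided.
\end{example}

\section*{Conclusion and Outlook}

For H\"older continuous $f$, the positivity assumption of \cite{BKS} can be removed with a time step of order $h^2$ whenever $g$ is log-H\"older continuous. No weaker modulus of continuity is enough.

Several questions remain. Beyond the threshold, our two exponents differ in their constants and in the scale, $h^3$ or $h$, at which $\omega$ is evaluated. The counterexample is a worst case in exact arithmetic, and we make no claim about typical continuous densities. Theorem \ref{thm:upper}(a) covers the piecewise examples of \cite{BKS}, but we do not know whether a step of order $h^2$ suffices when $g$ has finitely many jumps. We have also not decided whether the particular constants in \cite[Theorem 2.1]{BKS} ensure positivity for smooth data.

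\appendix
\section{Derivative Estimates}

\subsection{Bounds on $\Phi_{xx}$ and $\Phi_s$}\label{app:Phi}

We prove \eqref{Phibounds}, using the notation of \eqref{Phi}. All implied constants are absolute. We have $|\phi'|+|\phi''|=O(\gamma)$, and the derivatives of $w$ vanish unless $1/\gamma\le\rho\le R$. Outside this range \eqref{Phibounds} is immediate.

Within this range, $w=\gamma\log(\rho/R)+O(\gamma)$. Hence
$$s=a^2(a/R)^\gamma\asymp(a/\rho)^{2+\gamma}\rho^2e^w,$$
and in particular $s=O(\rho^2e^w)$. Since $\partial_s\log\rho=(a/\rho)^4/((2+\gamma)s)$, we get
$$w_x=O\Big(\frac\gamma\rho\Big),\qquad w_{xx}=O\Big(\frac\gamma{\rho^2}\Big),\qquad w_s=O\Big(\frac{\gamma}{\rho^2e^w}\Big).$$
As $\rho\ge1$ and $e^w\ge\lambda$, this gives the last estimate in \eqref{Phibounds}. The first two follow from $|x|\le\rho$ and the identities
$$\Phi_{xx}=e^w\Big(1+2xw_x+\frac{x^2}2(w_{xx}+w_x^2)\Big)-sw_{xx},\qquad -\Phi_s=w-\Big(\frac{x^2}{2}e^w-s\Big)w_s.$$

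\subsection{Bounds on $B''$}\label{app:B}

We prove \eqref{Bpp}. Here $K$, $\eta$ and $\zeta$ are evaluated at $y\in(y_*,r_1]$. Put
$$I_1=G(y)-G(\zeta),\qquad I_2=\frac{D(0,\zeta)}{\zeta},\qquad I_3=D(y,\zeta)+(y-\zeta)I_2.$$
Recall that $\partial_yD(y,z)=G(y)-G(z)$ and $\partial_zD(y,z)=-(y-z)g(z)$. Differentiating $KD(0,\zeta)=d$ gives $Kg(\zeta)\zeta'=-K'I_2$. It follows from \eqref{B} that
$$B'=K'I_3+KI_1.$$
This tends to zero as $y\downarrow y_*$, so $B$ is $C^1$. Next,
$$KI_1'=Kg(y)+K'I_2,\qquad I_3'=I_1+I_2-yI_2\zeta'/\zeta.$$
Therefore
$$B''=Kg(y)+2K'(I_1+I_2)+K''I_3+\frac{(K')^2\,y\,I_2^2}{K\zeta\,g(\zeta)}.$$
No derivative of $g$ appears.

We have $K'=-\eta K/y$ and, since $\eta$ is increasing, $K''\le(\eta+\eta^2)K/y^2$. On $[0,y]$ the values of $g$ are within a factor $e^\varepsilon$ of $g(y)$. With $u=\zeta/y\in(0,1)$, this gives
$$I_1+I_2\ge e^{-\varepsilon}g(y)\,y\Big(1-\frac u2\Big),\qquad 0\le I_3\le\frac{e^\varepsilon}2g(y)\,y^2(1-u),\qquad I_2\le\frac{e^\varepsilon}{2}g(y)\,\zeta.$$
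Using $\eta\le2\varepsilon$ and $\varepsilon=10^{-3}$, we conclude that
$$\frac{B''}{Kg(y)}\le1-\eta e^{-\varepsilon}(2-u)+\frac{(\eta+\eta^2)e^\varepsilon}{2}(1-u)+\frac{\eta^2e^{3\varepsilon}}{4}\le1-0.99\,\eta\le e^{-0.99\eta}.$$

\end{document}
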